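# How Many Models Can Argumentative Ensembling Keep? Tight Worst-Case Bounds for Separately Generated Counterfactuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Model multiplicity (MM) arises when equally good models disagree. Argumentative ensembling, due to Jiang, Rago, Leofante and Toni, provides recourse under MM by computing one counterfactual explanation (CE) per model and keeping models that accept one another's CEs. We determine how many models the best CE generator can keep, in expectation and in the worst case over $m$ arbitrary binary classifiers that reject a given input and have recall at least a fixed $p\in(0,1)$ on the desired class.

Suppose that each CE is computed from its own model with independent randomness, and that the distribution of the desired class is non-atomic or uniform on at least $m^{1+\delta}$ points, for a fixed $\delta>0$. Then the optimum is
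$$\log_{1/p}m-\log_{1/p}\ln m+O(1).$$
No ensembling method satisfying counterfactual validity and coherence does better. The bound is attained by s-preferred argumentative ensembling with equal preferences and CEs obtained by rejection sampling. For a uniform distribution on any number $n$ of points, the optimum is $\Theta(m/n+\log m)$.

In the non-atomic case, the optimum falls to $\Theta(\min\{m,1/(1-p)\})$ when s-preferred ensembling ranks the models by recall, and to $1$ for deterministic generators. With a shared random seed and equal preferences, it rises to $pm+O(1)$.

## 1 Introduction

A prediction task often admits many models of similar quality that treat some individuals differently, a situation known as model multiplicity (MM) [3]. Suppose that a bank holds $m$ such models and refuses a loan. Each model can offer the applicant a counterfactual explanation (CE), that is, a modified application which that model would accept. The other models may still reject it.

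Jiang, Rago, Leofante and Toni [1], extending [2], address this with *argumentative ensembling*, which selects models and CEs together. Under the s-preferred semantics, every selected CE is valid for every selected model (*counterfactual validity*), and a model is selected exactly when its CE is (*counterfactual coherence*).

A single model with its own CE satisfies both properties, so their value depends on how many models are selected. In [1, Theorem 5], at least two models are guaranteed (*non-triviality*), provided that a most preferred model is already compatible with another one. The effect of different types of CEs on the properties is left there as future work.

We ask how far this guarantee can be improved when the models are accurate and both the CE generator and the ensembling method may be chosen freely. We keep one feature of the experiments in [1]: each CE is computed from its own model alone. After discussing related work (Section 2) and preliminaries (Section 3), we make the following contributions.

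- We formulate the question as a minimax problem over classifiers with recall at least $p$. We settle two elementary cases, deterministic generators and generators with a shared seed (Section 4).
- We prove our main result, for independently randomised generators and fixed $p$ (Sections 5.1–5.3). If the class distribution is non-atomic or uniform on at least $m^{1+\delta}$ points, the optimum is $\log_{1/p}(m/\ln m)$ up to an additive constant. For uniform distributions on fewer points, we determine it up to a constant factor.
- We show that, for non-atomic distributions and independent generators, ranking the models by recall reduces the guarantee of s-preferred ensembling to a number that is bounded independently of $m$ (Section 5.4).
- We draw consequences for the properties of [1] and for the cost of recourse (Section 5.5), and discuss limitations (Section 6).

The upper bounds allow the generator to know the class distribution and to use unlimited computation. They therefore cover nearest, plausible and robust CEs alike, provided that these are generated separately.

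## 2 Related Work

**Counterfactual Explanations and MM.** The closest works are [1, 2], whose only size guarantee for general CEs is the conditional one above. Pawelczyk et al. [4] study the cost of CEs under MM. Leofante et al. [5], Turbal et al. [6] and Jabbari [7] optimise a single CE against a set of models. These works do not ask how many separately generated CEs can be mutually valid. Dutta et al. [8] and Hamman et al. [9] observe that a given CE can be invalidated by a targeted change of model. Our deterministic bound iterates that observation, which does not suffice against a randomised generator.

**Shared and Private Randomness.** Selecting the first acceptable point of a common random sequence is the min-wise sampling of Broder [10]. The gap between shared and private randomness is central to replicable learning [11, 12], where separate runs should return equal outputs. Mutual validity is a weaker requirement, since the CEs in an ensemble may all differ.

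**Random Graphs and Proof Techniques.** Our optimum agrees, up to an additive constant, with the clique number of the random graph $G(m,p^2)$ [13]. Doležal et al. [14] determine the leading term of the clique number for any fixed graphon bounded away from zero. Our conflicts are instead determined by sets that may change arbitrarily with $m$. Our lower bound combines the convexity argument of Kővári, Sós and Turán [15] with a weighted second moment. Our upper bounds adapt fooling sets [16] and the decomposition of a distribution into fixed and nearly free coordinates [17, 18]. We prove the versions that we need.

## 3 Preliminaries

A *model* is a measurable map $M:\mathbb R^d\to\{0,1\}$, which *accepts* the points of $M^{-1}(1)$. We fix an input $x$. Models that disagree on $x$ are never selected together in [1], so we consider models $M_1,\dots,M_m$ that all reject $x$, and return to the general case in Section 5.5. We write $[m]=\{1,\dots,m\}$ and $P_i=M_i^{-1}(1)$. A CE for $M_i$ is a point $c_i\in P_i$.

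Indices $i,j$ are *in conflict* if $c_i\notin P_j$ or $c_j\notin P_i$. A set $A\subseteq[m]$ is *mutually valid* if it contains no conflict. We denote the largest size of such a set by $\omega$.

Given a total preorder $\succeq$ on the models, [1] builds a bipolar argumentation framework in which $M_j$ and $c_j$ support each other. If $M_i$ rejects $c_j$, then at least one of these two attacks the other. An attack preceded or followed by a support also counts as an attack. Argumentative ensembling returns a largest extension under the stable, d-preferred, s-preferred or c-preferred semantics. All four forbid attacks within an extension.

In an abstract argumentation framework [19], a set is *admissible* if it contains no attack and attacks every attacker of its members. It is *preferred* if it is inclusion-maximal among admissible sets. We use one result of [1], specialised to models that agree on $x$.

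**Fact** ([1, Theorem 8]). Let $i$ *attack* $j$ if they are in conflict and $M_i\succeq M_j$. The s-preferred extensions are exactly the sets $\{M_i,c_i:i\in A\}$ for which $A$ is preferred in this framework on $[m]$.

**Lemma 1.**

1. Any method satisfying counterfactual validity and coherence selects at most $\omega$ models. So does argumentative ensembling, under each of the four semantics and any preference.
2. Scan the models in any order of non-increasing preference, keeping each one that conflicts with none already kept. S-preferred ensembling selects at least as many models as this scan. With equal preferences, it selects exactly $\omega$.

*Proof.* (1) The first claim follows from the definitions. For the second, suppose that $M_i$ rejects $c_j$. The attack between them, combined with the support between $c_j$ and $M_j$, gives an attack between $M_i$ and $M_j$. Hence these models are not selected together.

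(2) The kept set contains no attack and attacks every other index, so it is preferred. With equal preferences, the scan may start with a largest mutually valid set. ∎

## 4 Ensemble Size under Model Multiplicity

### 4.1 Problem Statement

Let $\mu$ be the distribution of the desired class, with $\mu(\{x\})=0$. We assume that $\mu$ is either uniform on $n$ points, such as past successful applicants, or non-atomic. In the latter case we write $n=\infty$ and $m/n=0$. Throughout, $m\ge2$ and $p\in(0,1)$.

**Definition 1.** The *recall* of $M_i$ is $\mu(P_i)$. A *$p$-pool* is a list of $m$ models, possibly with repetitions, each of which rejects $x$ and has recall at least $p$.

**Definition 2.** An *independent generator* assigns to each index $i$ and model $M$ a distribution $G_i(M)$ on $M^{-1}(1)$. The CEs $c_i\sim G_i(M_i)$ are drawn independently. The generator is *deterministic* if these distributions are point masses. A *shared-seed generator* computes $c_i$ from $i$, $M_i$ and a common random seed that is independent of the pool. Generators may depend arbitrarily on $x,\mu,m$ and $p$.

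**Definition 3.** The values $V_{\rm det}$, $V_{\rm ind}$ and $V_{\rm sh}$ are given by
$$\sup_{\text{generators}}\ \inf_{p\text{-pools}}\ \mathbb E\,\omega,$$
where the generators are deterministic, independent and shared-seed, respectively.

By Lemma 1, these are the best guarantees for any method satisfying counterfactual validity and coherence. They are also the best guarantees for s-preferred ensembling with equal preferences.

*Rejection sampling* draws independent points from $\mu$ and returns the first that the model accepts. We speak of *separate sampling* if each model has its own sequence of points, and of *shared sampling* if all models use the same sequence.

**Example 1.** Let $\mu$ be uniform on 100 applicants at distinct distances from $x$. For $i=1,2,3$, let $M_i$ accept all of them except the $i-1$ nearest to $x$. This is a $0.98$-pool. Nearest-neighbour CEs, the type used in [1], make $c_i$ the $i$-th nearest applicant. Every pair is then in conflict, so $\omega=1$. Under separate sampling, $\omega=3$ with probability $\frac{98}{100}\cdot\frac{98}{99}>0.97$.

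Our hard pools will mostly be built from *cells*. These are disjoint measurable sets $Q_1,\dots,Q_n$ that avoid $x$ and have measure $1/n$ each. If $\mu$ is non-atomic, we may use any finite number of cells of equal measure. For $T\subseteq[n]$, let $M_T$ accept exactly $\bigcup_{z\in T}Q_z$. For such models, conflicts depend only on which cells contain the CEs.

### 4.2 Deterministic and Shared-Seed Generators

**Proposition 1.** For finite $n$, let $\ell=\lfloor(1-p)n\rfloor+1$. Then $V_{\rm det}=\lceil m/\ell\rceil$. For $n=\infty$, $V_{\rm det}=1$.

*Proof.* Given a generator, split $[m]$ into $\lceil m/\ell\rceil$ groups of size at most $\ell$. Within each group, let each model in turn accept every cell except those containing the CEs of its predecessors. This is a $p$-pool, and any two members of a group are in conflict. For $n=\infty$, use enough cells to make $\ell\ge m$.

Conversely, for finite $n$, order the support of $\mu$ and return the first accepted point. Every CE is among the first $\ell$ points, so some $\lceil m/\ell\rceil$ models have the same CE. ∎

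**Proposition 2.** We have $pm\le V_{\rm sh}\le pm+m/n+1$. Under shared sampling and any preference, s-preferred ensembling selects at least $(2p-1)m$ models in expectation.

*Proof.* Under shared sampling, the models that accept the first point are mutually valid. There are at least $pm$ of them in expectation.

For the upper bound, assign consecutive blocks of $\lceil pn\rceil$ cells to the models, wrapping around cyclically. No point is accepted by more than $\lceil m\lceil pn\rceil/n\rceil\le pm+m/n+1$ models. For $n=\infty$, let the number of cells tend to infinity.

Finally, under shared sampling, two models conflict exactly when their CEs differ, because the earlier of two different CEs is rejected by the other model. A scan starting with a most preferred model $M_j$ therefore keeps every $i$ with $c_i=c_j$. This event has probability at least $\mu(P_i\cap P_j)\ge2p-1$. ∎

Table 1 compares these bounds with those proved next.

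| Generator | Equal preferences | Preference by recall |
|---|---|---|
| deterministic | $1$ | $1$ |
| independent | $\log_{1/p}(m/\ln m)+O(1)$ | $\Theta(\min\{m,1/(1-p)\})$ |
| shared-seed | between $pm$ and $pm+1$ | at least $(2p-1)m$ |

*Table 1: Optimal worst-case expected number of models selected by s-preferred ensembling, for non-atomic $\mu$ and fixed $p$.*

## 5 Independently Generated Counterfactuals

Write $b=1/p$ and
$$L(m)=\log_b m-\log_b\ln m.$$
Note that $L(m)\ge\frac12\log_b m$. In Sections 5.1–5.3 and in Theorem 1, constants and the meaning of "large $m$" depend only on $p$ and, where it appears, on $\delta$.

**Theorem 1.** Fix $p\in(0,1)$ and $\delta>0$.

1. If $n\ge m^{1+\delta}$, including $n=\infty$, then $V_{\rm ind}=L(m)+O(1)$.
2. For every $n$, $V_{\rm ind}=\Theta(m/n+\log m)$.

Separate sampling attains both bounds.

### 5.1 The Guarantee of Separate Sampling

If the models made independent errors, each with probability $1-p$, then distinct sampled CEs would give the compatibility graph $G(m,p^2)$. We show that no pattern of errors loses more than an additive constant against this case.

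**Theorem 2.** There are $C,\gamma>0$ such that, for large $m$ and every $p$-pool, separate sampling gives $\omega\ge\lfloor L(m)-C\rfloor$ with probability at least $1-m^{-\gamma}$.

*Proof.* Put $\alpha=(1+p)/2$ and $\eta=e^{-4/p}$. Choose $C>0$ so that $\kappa=1/(b^C\ln b)$ satisfies $2\kappa/\eta\le(1-\alpha)/2$. Let $k=\lfloor L(m)-C\rfloor$. For large $m$, we have $4/p\le k\le\log_b m$, $k^2\le m$ and
$$\frac{k}{mp^k}\le\kappa.\tag{1}$$
Let $y_i\sim\mu$ be the first point drawn for $M_i$. It suffices to find a set $A$ of size $k$ with $y_i\in P_j$ for all $i,j\in A$, since then $c_i=y_i$ for $i\in A$.

*Step 1: separating popular points.* Let $h(y)$ be the fraction of models that accept $y$, so that $\int h\,d\mu\ge p$. Let $U=\{y:h(y)>\alpha\}$. We distinguish two cases.

- In Case 1, $\mu(U)\ge1/k$, and we set $W=U$.
- In Case 2, $\mu(U)<1/k$, and we set $W=\mathbb R^d\setminus U$.

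For $A\subseteq[m]$, put $I_A=W\cap\bigcap_{j\in A}P_j$ and $X_A=\mu(I_A)$. The average of $X_A$ over the sets of size $\ell$ is
$$a_\ell=\int_W\prod_{j=0}^{\ell-1}\frac{(mh-j)_+}{m-j}\,d\mu .$$
Every factor is at most $h$. Hence, for $1\le j\le k$,
$$a_{2k-j}\le a_k\ \text{ in Case 1},\qquad a_{2k-j}\le\alpha^{k-j}a_k\ \text{ in Case 2}.\tag{2}$$
Each of the first $k$ factors is at least $(h-1/k)_+$. In Case 2 we have $\int(h\mathbf 1_W-1/k)_+\,d\mu\ge p-2/k$, and we apply Jensen's inequality. Using $1-v\ge e^{-2v}$ for $0\le v\le1/2$, we obtain
$$a_k\ge\frac{(\alpha-1/k)^k}{k}\ge\frac{\eta\alpha^k}{k}\ \text{ in Case 1},\qquad a_k\ge(p-2/k)^k\ge\eta p^k\ \text{ in Case 2}.\tag{3}$$

*Step 2: a weighted count.* Call a set $A$ of size $k$ *rich* if $X_A\ge a_k/2$. For rich $A$, define
$$Y_A=X_A^{1-k}\,\mathbf 1[\,y_i\in I_A\text{ for all }i\in A\,],$$
and let $Y$ be the sum of these variables. We have $\mathbb EY_A=X_A$, so $\mathbb EY\ge\binom mk a_k/2$.

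Disjoint sets give independent variables. If rich sets $A,A'$ have $j\ge1$ common elements, then
$$\mathbb E[Y_AY_{A'}]=X_{A\cup A'}\left(\frac{X_{A\cup A'}}{X_AX_{A'}}\right)^{j-1}\le X_{A\cup A'}\left(\frac2{a_k}\right)^{j-1}.$$
Two independent uniform sets of size $k$ have exactly $j$ common elements with probability at most $\binom kj(k/m)^j$. Given this event, their union is a uniform set of size $2k-j$. Therefore
$$\operatorname{Var}Y\le\binom mk^2\sum_{j=1}^k\binom kj\Big(\frac km\Big)^j\Big(\frac2{a_k}\Big)^{j-1}a_{2k-j}.$$
With $\theta=2k/(ma_k)$, Chebyshev's inequality gives
$$\Pr[Y=0]\le2\sum_{j=1}^k\binom kj\theta^j\,\frac{a_{2k-j}}{a_k}.\tag{4}$$

*Step 3: the two cases.* In Case 1, (1) and (3) give $\theta\le k(p/\alpha)^k$. By (2), the right side of (4) is at most
$$2\big((1+\theta)^k-1\big)=O\big(k^2(p/\alpha)^k\big).$$
In Case 2, (1) and (3) give $\theta\le(1-\alpha)/2$. By (2), the right side of (4) is at most
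$$2(\alpha+\theta)^k\le2\Big(\frac{1+\alpha}2\Big)^k.$$
Both bounds decay exponentially in $k=\Theta(\log m)$. Whenever $Y>0$, the required set $A$ exists. ∎

### 5.2 Constructing Hard Pools

Random errors alone do not defeat every generator, since many models can return the same first point of a fixed list. Targeted errors alone do not suffice either, since a sampled CE cannot be predicted. We combine the two by simulating the generator.

Fix an independent generator $G$ and $n$ cells, and let $r=\lceil pn\rceil$. Choose an integer $D\in[n]$ and numbers $\rho,s$ with
$$\frac r{n-D+1}\le\rho<s<1.\tag{5}$$

**Definition 4.** A *trial run* for index $i$ has steps $j=1,\dots,D$. In step $j$:

- draw a uniform $r$-element subset $T^j$ of $[n]\setminus\{z^1,\dots,z^{j-1}\}$;
- draw a point from $G_i(M_{T^j})$, and let $z^j\in T^j$ be its cell.

Then choose $J$ uniformly from $[D]$, independently of the run, and set $T_i=T^J$. The *random pool* consists of the models $M_i=M_{T_i}$, obtained from independent runs.

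All models in this pool have the same recall $r/n\ge p$. We now apply $G$ to the pool with fresh randomness, and let $z_i$ be the cell of $c_i$. The pairs $(T_i,z_i)$ are independent. A set $A$ is mutually valid exactly when $z_i\in T_j$ for all $i,j\in A$.

**Lemma 2.** For every $i$, every $B\subseteq[n]$ and every integer $t\ge0$:

1. $\Pr[z_i\in B\text{ and }|B\setminus T_i|\le t]\le(t+1)/D$. In particular, $\Pr[z_i=z]\le1/D$ for each cell $z$.
2. $\Pr[B\subseteq T_i]\le\rho^{|B|}$.

*Proof.* (1) Given $T^J$, the cell $z^J$ is distributed as the cell of a fresh draw from $G_i(M_{T^J})$. Thus $(T_i,z_i)$ has the same law as $(T^J,z^J)$. The cells $z^1,\dots,z^D$ are distinct. At the $u$-th step for which $z^j\in B$, the set $T^j$ therefore misses at least $u-1$ elements of $B$. So at most $t+1$ steps of any run satisfy the event. For the last claim, take $B=\{z\}$ and $t=0$.

(2) Given the earlier steps, $T^j$ is a uniform $r$-element subset of a set with at least $n-D+1$ elements. The claim follows from (5). ∎

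A CE may carry information about its model, so conditioning on $z_i$ can destroy part (2) of the lemma. We restore it by revealing a few more cells, following the idea of [17, 18]. Put
$$f=\frac{\ln(nm^3)}{\ln(s/\rho)}.$$

**Lemma 3.** For each $i$, the possible values of $(T_i,z_i)$ can be partitioned into one *exceptional type*, of probability at most $m^{-3}$, and *regular types*. A regular type determines $z_i$ and a set $F_i$ with $z_i\in F_i\subseteq T_i$ and $|F_i|\le f$. Moreover, for each regular type,
$$\Pr[B\subseteq T_i\mid\text{type}]\le s^{|B\setminus F_i|}\qquad\text{for all }B\subseteq[n].\tag{6}$$

*Proof.* For each cell $z$, start with the event $E=\{z_i=z\}$. While $\Pr[E]\ge1/(nm^3)$, choose a largest set $F$ satisfying
$$\Pr[F\subseteq T_i\mid E]\ge s^{|F|}.$$
Such a set exists because the empty set qualifies. Make $E\cap\{F\subseteq T_i\}$ a regular type with $F_i=F$, and remove it from $E$. Each step removes at least one of finitely many values, so the process stops. The remainders, taken over all $z$, form the exceptional type and have total probability at most $m^{-3}$.

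Since $z\in T_i$ on $E$, maximality gives $z\in F$. By Lemma 2,
$$\frac{s^{|F|}}{nm^3}\le\Pr[F\subseteq T_i]\le\rho^{|F|},$$
so $|F|\le f$. If $B\subseteq F$, then (6) is trivial. Otherwise, maximality gives $\Pr[B\cup F\subseteq T_i\mid E]<s^{|B\cup F|}$. Dividing by $\Pr[F\subseteq T_i\mid E]\ge s^{|F|}$ proves (6). ∎

### 5.3 Upper Bounds for All Independent Generators

**Theorem 3.** For large $m$ and every independent generator, the following hold.

1. If $n\ge m^{1+\delta}$, some $p$-pool has $\omega\le L(m)+O(1)$ with probability at least $1-4m^{-2}$.
2. For every $n$, some $p$-pool has $\omega=O(m/n+\log m)$ with probability at least $1-4m^{-2}$.

*Proof.* It suffices to prove the probability bounds for the random pool, since averaging then gives a fixed pool. If $\mu$ is non-atomic, we use $m^2$ cells and $\delta=1$. We may thus assume that $n$ is finite.

(1) Take
$$D=\Big\lceil\frac n{\ln m}\Big\rceil,\qquad\rho=\frac{p+1/n}{1-1/\ln m},\qquad s=\rho\Big(1+\frac1{\ln m}\Big).$$
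For large $m$, (5) holds, $p\le s=p(1+O(1/\ln m))$, and $f=O(\ln m\ln n)$. Since $n\ge m^{1+\delta}$, we also have $mf/D\le m^{-\delta/2}$.

Let $t=\lceil6/\delta\rceil$. Call the list of the $m$ types *good* if all of them are regular and, for every $j$, at most $t$ indices $i$ satisfy $z_i\in F_j$. Condition on a regular type for $j$. By independence and Lemma 2, the probability that at least $t$ indices $i\ne j$ satisfy $z_i\in F_j$ is at most $(mf/D)^t\le m^{-3}$. The list is therefore good with probability at least $1-2m^{-2}$.

Now condition on a good list. The cells $z_i$ are then fixed, and the sets $T_i$ remain independent. Since $z_j\in F_j$, each cell is used by at most $t$ indices.

Consider a set $A$ of size $k$, and let $B=\{z_i:i\in A\}$ have size $u$. Then $u\ge k/t$, and $|B\cap F_j|\le t$ for every $j$. By (6), the probability that $A$ is mutually valid is at most
$$s^{k(u-t)}\le s^{(k-t^2)u}.$$
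For a given $u$, the number of such sets $A$ is at most $\binom mu2^{tu}\le(et2^tm/k)^u$. Consequently,
$$\Pr[\omega\ge k\mid\text{types}]\le\sum_{u\ge k/t}\beta^u,\qquad\text{where }\beta=et2^t\,\frac mk\,s^{k-t^2}.$$

Set $k=\lceil L(m)+C\rceil$ for a constant $C>0$. For large $m$, we have $\frac12\log_bm\le k\le2\log_bm$. Hence $(s/p)^k$ is bounded independently of $C$. Also $mp^k\le p^C\ln m$. It follows that $\beta\le K_0p^C$, where $K_0$ depends only on $p$ and $\delta$.

Choose $C$ so that $K_0p^C\le\min\{1/2,p^{4t}\}$. The sum is then at most $2p^{4k}\le2m^{-2}$, which proves (1).

(2) If $n\ge m^2$, apply (1) with $\delta=1$. If $n<2/(1-p)$, use $\omega\le m$. In the remaining range, take
$$D=\Big\lceil\frac{(1-p)n}4\Big\rceil,\qquad\rho=\frac{2(1+p)}{3+p},\qquad s=\sqrt\rho .$$
Then (5) holds, because $r\le(1+p)n/2$ and $n-D+1\ge(3+p)n/4$. Moreover, $f=O(\log m)$.

For $B\subseteq[n]$ and an integer $t\ge0$, let $E_i(B,t)$ be the event that $i$ has a regular type, $z_i\in B\subseteq T_i$, and $|B\setminus F_i|\ge t$. Since $F_i\subseteq T_i$, Lemma 2 shows that the regular types with $z_i\in B$ and $|B\setminus F_i|=u$ have total probability at most $(u+1)/D$. Together with (6), this gives
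$$\Pr[E_i(B,t)]\le\sum_{u\ge t}\frac{(u+1)s^u}D\le\frac{Ks^{t/2}}D,\qquad\text{where }K=\sum_{u\ge0}(u+1)s^{u/2}.$$

Suppose that all types are regular and that a set $A$ of more than $k$ indices is mutually valid. Let $B=\{z_i:i\in A\}$. Choose $j\in A$ to minimise $|B\setminus F_j|$, and call this minimum $t$. Then $E_i(B,t)$ holds for at least $k$ indices $i\ne j$.

Given $j$, its type and $t$, there are at most $2^fn^t$ possibilities for $B$. The pairs $(T_i,z_i)$ with $i\ne j$ are independent of one another and of that type. A union bound yields
$$\Pr[\omega>k]\le m^{-2}+m2^f\Big(\frac{eKm}{kD}\Big)^k\sum_{t\ge0}\big(ns^{k/2}\big)^t.$$
Let $k$ be the least integer satisfying
$$k\ge 2eKm/D,\qquad ns^{k/2}\le1/2,\qquad k\ge f+3\log_2m.$$
Then $k=O(m/n+\log m)$, and the probability above is at most $3m^{-2}$. ∎

*Proof of Theorem 1.* Since $1\le\omega\le m$, bounded values of $m$ can be absorbed into the constants. Theorem 3 gives both upper bounds, because its failure event contributes at most $4/m$ to $\mathbb E\omega$.

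Theorem 2 gives $\mathbb E\omega\ge L(m)-O(1)$ for separate sampling. For finite $n$, all sampled CEs lie among $n$ points, so at least $m/n$ models have the same CE and $\omega\ge m/n$. These two facts give both lower bounds. ∎

### 5.4 The Effect of Model Preferences

One variant of argumentative ensembling in [1] ranks the models by accuracy. We consider the ranking by recall, in which $M_i\succeq M_j$ iff $\mu(P_i)\ge\mu(P_j)$. The two rankings coincide when the models have equal false-positive rates. Under this preference, even logarithmic growth is lost.

**Theorem 4.** Let $\mu$ be non-atomic and let $\varepsilon=1-p$.

1. For every independent generator, there is a $p$-pool on which s-preferred ensembling with preference by recall selects at most $10/\varepsilon$ models in expectation.
2. For every $p$-pool and every preference, s-preferred ensembling with separate sampling selects at least $\frac1{16}\min\{m,1/\varepsilon\}$ models in expectation.

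*Proof.* (1) Split $[m]$ into consecutive blocks of sizes $N_\ell=\lceil2^\ell/\varepsilon\rceil$ for $\ell=1,2,\dots$, where the last block may be shorter. All models in block $\ell$ accept the same region $R_\ell$, starting with $R_1=\mathbb R^d\setminus\{x\}$.

If block $\ell$ is not the last, partition $R_\ell$ into $N_\ell$ sets of equal measure. Some part $Z_\ell$ receives at least one of the block's CEs in expectation. By independence, it receives none with probability at most $e^{-1}$. Set $R_{\ell+1}=R_\ell\setminus Z_\ell$. Since $0<\mu(Z_\ell)\le\varepsilon2^{-\ell}$, this defines a $p$-pool in which earlier blocks are strictly preferred.

Let $\tau$ be the least $\ell$ for which some CE from blocks $1,\dots,\ell$ lies in $Z_\ell$. If there is no such $\ell$, let $\tau$ be the last block. The blocks are independent, so $\Pr[\tau\ge\ell]\le e^{1-\ell}$.

Consider $\ell<\tau$. The CEs from blocks up to $\ell$ avoid $Z_\ell$ by the choice of $\tau$. Those from later blocks avoid it because their own models reject it. Thus all CEs from blocks $1,\dots,\tau$ lie in $R_\tau$, and these blocks together are mutually valid. Their indices are unattacked, since all later models are strictly less preferred.

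If later models exist, one of these unattacked indices has its CE in $Z_\tau$, and so attacks every later index. No later index then belongs to an admissible set. The expected number of selected models is therefore at most
$$\sum_{\ell\ge1}\Big(\frac{2^\ell}\varepsilon+1\Big)e^{1-\ell}=\frac{2}{\varepsilon(1-2/e)}+\frac1{1-1/e}\le\frac{10}\varepsilon .$$

(2) At least one model is always selected, which settles the case $p<1/2$. Let $p\ge1/2$. Under separate sampling, $\Pr[c_i\notin P_j]\le\varepsilon/p\le2\varepsilon$, so each pair conflicts with probability at most $4\varepsilon$. The $j$-th model in the scan of Lemma 1 is thus kept with probability at least $1-4\varepsilon(j-1)$. This is at least $1/2$ for at least $\min\{m,1/(8\varepsilon)\}$ values of $j$. ∎

### 5.5 Discussion on Properties and Cost

**Non-triviality.** Suppose that $(1-p)n\ge m-1$. By Proposition 1, no method using a deterministic generator satisfies non-triviality, counterfactual validity and counterfactual coherence on all $p$-pools. For such generators, the compatibility condition in [1, Theorem 5] therefore cannot be replaced by a bound $p<1$ on recall.

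Randomisation removes this obstacle, even when the models disagree on $x$. Suppose that every model has recall at least $p$ on both classes, and samples its CE separately from the class opposite to its prediction. Apply s-preferred ensembling with equal preferences to the models that predict a majority label. Non-emptiness, model agreement, majority vote, counterfactual validity and counterfactual coherence then always hold. At least $m/2$ models take part, so Theorem 2 gives $L(m)-O(1)$ selected models with probability $1-m^{-\Omega(1)}$. Hence the requirements of all six properties of [1] are met with probability tending to one.

**Cost.** A sampled CE may be expensive for the applicant. The bounds extend to any cost budget that leaves enough of the desired class available.

**Corollary 1.** Let $W$ be a measurable set of affordable points with $q=\mu(W)>1-p$, and require all CEs to lie in $W$. Then Theorem 1 and Propositions 1 and 2 hold with $p$ replaced by $p'=1-(1-p)/q$, with $n$ replaced by $qn$, and with sampling from $\mu(\cdot\mid W)$.

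*Proof.* Every model in a $p$-pool has recall at least $p'$ under $\mu(\cdot\mid W)$, which gives the lower bounds. For the upper bounds, choose the cells inside $W$, and let every model also accept all points outside $W\cup\{x\}$. Its recall under $\mu$ is then at least $1-q+qp'=p$. ∎

The condition on $q$ is necessary, since otherwise a model in a $p$-pool may reject every affordable point.

## 6 Conclusions and Future Work

We have determined how far the size guarantee of argumentative ensembling can be improved by changing how each model generates its CE. For fixed recall and a non-atomic or sufficiently large uniform class distribution, independent generators can guarantee $\log_{1/p}(m/\ln m)+O(1)$ models. No method satisfying counterfactual validity and coherence can guarantee more from such generators. Keeping a constant fraction of the models in the worst case requires coordination, and a shared seed is enough.

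Our results have limitations. The hard pools depend on the generator, so the upper bounds do not describe typical trained models. The additive constant in Theorem 1 depends on $p$ and may dominate for pools of the sizes tested in [1]. We also place no restriction on the model class. For finite $n$, the cells can be thin parallel slabs, so the hard pools can be realised by ReLU networks with one hidden layer of at most $3n$ units. Smaller classes may admit better guarantees.

Three extensions remain open: linear models with unrestricted CEs, generators that offer several CEs per model, and generators that may inspect a few other models in the pool.
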